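# By Any Other Name: A Short Proof of Uniqueness for the Walk-Based Attack on Anonymized Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Backstrom, Dwork, and Kleinberg proved that a random pattern on $(2+\delta)\log_2 n$ nodes, planted in an $n$-node network whose other edges are fixed in advance, has no second induced copy with high probability. This theorem underlies their walk-based attack on anonymized social networks. We give a short, self-contained proof using a single union bound that factors over the nodes of the pattern. The same estimate shows that the pattern is asymmetric with high probability, and it gives their near-linear bound on recovery when the pattern has logarithmic size and degrees. A small refinement shows that $2\log_2 n+4$ nodes suffice for uniqueness.

**Keywords:** social networks, anonymization, random graphs, induced subgraphs

## 1. INTRODUCTION

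**Hidden patterns in anonymized networks.** Removing the names from a social network leaves its structure intact, and anyone who helped to create that structure may be able to recognize part of it. Backstrom, Dwork, and Kleinberg [2] turned this observation into an attack. The attacker opens $k$ accounts, links them to some users of interest, and joins them to one another by a path together with random edges. Once the unlabeled network $G$ is published, the attacker searches it for this pattern $H$ and follows the outgoing links to the targets.

Why should the search find the right nodes? The main theorem of [2] says that if $G$ has $n$ nodes and $k\ge(2+\delta)\log n$, then with high probability no other set of nodes induces a copy of $H$. The rest of the network may be anything at all, provided it is fixed before the random edges are drawn. Copies disjoint from $H$ are excluded by Erdős's counting argument for Ramsey numbers [7]. The difficulty lies with copies that overlap $H$, because these depend on the same random edges as $H$ does.

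**The present work: One estimate for all copies.** The proof in [2] has four stages. It first treats disjoint copies. It then uses the fact that $H$ is unlikely to contain two disjoint isomorphic induced subgraphs on $c\log k$ nodes, for a suitable constant $c$. From this it deduces that an isomorphism between overlapping copies fixes all but $O(\log k)$ of their common nodes. Finally, it takes a union bound over four sets of nodes describing such an isomorphism. The asymmetry of $H$, which the attack also needs, is quoted from the literature, and the running time requires a further classification of paths by how they enter and leave $H$.

We replace the four stages by one estimate, valid for every one-to-one map from the nodes of $H$ into $G$. The resulting proof needs no structural facts about $H$, no cases according to the size of the overlap, and no outside results. It establishes the full theorem, with asymmetry included and with an explicit bound on the failure probability (Theorem 2.1). Applied to initial segments of the path, the estimate also proves the running-time theorem of [2], under the same assumption of logarithmic size and degrees (Theorem 2.2).

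Section 3, which is not needed for either proof, improves the bound on $k$. For any fixed $\varepsilon>0$, uniqueness holds with high probability once $k\ge 2\log n+3+\varepsilon$. A theorem of Alon [1] implies that it can fail with certainty when $k\le 2\log n+1-\varepsilon$.

**The nature of the proof.** A map $f$ can be an isomorphism only if each pair of nodes $e$ agrees with the pair $f(e)$ about being an edge. So we follow the pairs $e,f(e),f(f(e)),\ldots$. If this sequence reaches a pair that was fixed in advance, the coin toss for $e$ is forced. Otherwise it closes into a cycle, and all coins on the cycle must agree.

Sharing these constraints among the endpoints, we find that a node sent outside $H$ costs about $k/2$ bits, while a node moved within $H$ costs about $k/4$ bits. The first kind of node has at most $n$ possible images, and the second has at most $k$. Since $k/2$ comfortably exceeds $\log n$, and $k/4$ far exceeds $\log k$, each moved node pays for the choice of its own image.

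**Related work.** Counting the cycles that a permutation induces on pairs is the classical way to prove the theorem of Erdős and Rényi that almost all graphs are asymmetric [3, 8], and our argument adapts it. The technique is also standard in random graph matching; see Cullina and Kiyavash [5], and Ding and Du [6], who consider orbits restricted to a subset of the nodes. A decomposition into paths and cycles appears in Claim 3 of [2] as well, applied there to nodes instead of pairs.

The work closest in method is that of Shiu, Cheng, and Wang [9], who locate a randomly chosen induced subgraph inside an Erdős–Rényi graph. They too apply the first moment method to all non-identity injections and lift these maps to pairs. Their proof, which covers a range of edge densities, uses a typicality event and classifies the maps by overlap. Chatterjee and Diaconis [4] show that $2\log n+1$ is the threshold size for one uniformly random graph to occur as an induced subgraph of an independent one on $n$ nodes. Along the way they bound the probability of a partial symmetry exponentially in the number of moved nodes.

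In both of these papers the host graph is random. For an arbitrary host, the only earlier proof we know is the one in [2]. Our contribution is the accounting that reduces the classical cycle count to a product of node weights while retaining the constant 2.

## 2. THE WALK-BASED ATTACK

Section 2.1 recalls the construction of [2], and Section 2.2 contains the proofs. Logarithms are to base 2. "With high probability" means with probability tending to 1 as $n\to\infty$, uniformly over the choices made in step (1) below.

### 2.1 Description of the Attack

**The construction of $H$.** Let $V$ be a set of $n$ nodes, and let $X=\{x_1,\ldots,x_k\}\subseteq V$, where $k\ge4$. The undirected graph $G$ on $V$ is formed in two steps.

(1) Fix any graph $G'$ on $V-X$ and any set of edges between $X$ and $V-X$.

(2) Insert the path $x_1x_2\cdots x_k$. For every other pair of nodes in $X$, toss an independent fair coin to decide whether it is an edge.

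The pattern is the induced subgraph $H=G[X]$. We write $R$ for the set of pairs decided by coins, and we call being an edge or a non-edge the *status* of a pair. Note that every pair outside $R$ has a status fixed in advance, and that every node of $X$ lies in at least $k-3$ pairs of $R$.

An injection $f:X\to V$ acts on pairs by $f(\{x,y\})=\{f(x),f(y)\}$. We call $f$ an *embedding* if $e$ and $f(e)$ have the same status for every pair $e\subseteq X$. A set $S\ne X$ with $G[S]$ isomorphic to $H$ gives an embedding other than the identity, and so does a non-trivial automorphism of $H$.

**Recovering $H$ from $G$.** The attacker tries to rebuild the path one node at a time. Call a sequence $(v_1,\ldots,v_\ell)$ of distinct nodes, with $1\le\ell\le k$, a *partial match* if

(i) $v_i$ and $x_i$ have the same degree in $G$ for all $i\le\ell$; and

(ii) $\{v_i,v_j\}$ and $\{x_i,x_j\}$ have the same status for all $i<j\le\ell$.

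The search tree $\mathcal T$ of [2] consists of a root and all the partial matches, ordered by extension. Its size governs the running time of the attack.

### 2.2 Analysis

Our first statement contains Theorem 2.1 of [2].

**THEOREM 2.1.** *Construct $G$ as above, and let $q=2^{-(k-4)/4}$. The probability that there is an embedding other than the identity is at most*
$$(1+kq+nq^2)^k-1 .$$
*In particular, if $k\ge(2+\delta)\log n$ for a constant $\delta>0$, then with high probability $X$ is the only set that induces a copy of $H$, and $H$ has no non-trivial automorphism.*

*Proof.* For $x\in X$ and $v\in V$, define
$$w(x,v)=\begin{cases}1&\text{if } v=x,\\ q&\text{if } v\in X-\{x\},\\ q^2&\text{if } v\notin X.\end{cases}$$

(CLAIM.) *For every injection $f:X\to V$,*
$$\Pr[f\text{ is an embedding}]\le\prod_{x\in X}w(x,f(x)).$$

Starting from any $e\in R$, follow $e,f(e),f(f(e)),\ldots$ for as long as the pairs stay in $R$. Since $f$ is injective on pairs, the sequence either leaves $R$ or returns to $e$. In the latter case $e$ lies on a cycle, possibly of length 1. Let $c$ be the number of these cycles.

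If $f$ is an embedding, status is constant along each sequence. A pair whose sequence leaves $R$ therefore has only one possible status, and the pairs on any one cycle share a status. So at most $2^c$ of the $2^{|R|}$ outcomes of the coins make $f$ an embedding.

Give $e\in R$ *cost* $1-1/L$ if it lies on a cycle of length $L$, and cost 1 otherwise. The costs add up to $|R|-c$, so
$$\Pr[f\text{ is an embedding}]\le 2^{-(\text{total cost})}. \tag{1}$$
Now divide the cost of each pair equally between its two ends, and consider a node $x\in X$.

- If $f(x)\notin X$, every pair of $R$ containing $x$ leaves $R$ in one step and has cost 1. So $x$ receives at least $(k-3)/2\ge(k-4)/2$.
- If $f(x)\in X-\{x\}$, the only pair containing $x$ that $f$ could map to itself is $\{x,f(x)\}$. Every other pair of $R$ containing $x$ has cost at least $1/2$. So $x$ receives at least $(k-4)/4$.

The remaining nodes receive non-negative amounts, and the Claim follows from (1).

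We sum the Claim over all injections other than the identity. Extending the sum to all functions $f:X\to V$, and subtracting the term 1 contributed by the identity, bounds the probability in the theorem by
$$\sum_{f:X\to V}\ \prod_{x\in X}w(x,f(x))-1\;=\;\prod_{x\in X}\ \sum_{v\in V}w(x,v)-1\;\le\;(1+kq+nq^2)^k-1 .$$
This is at most $\exp(k^2q+knq^2)-1$. If $k\ge(2+\delta)\log n$, then $k\to\infty$ and $n\le2^{k/(2+\delta)}$, so
$$k^2q+knq^2\le 2k^2\,2^{-k/4}+4k\,2^{-\delta k/(4+2\delta)}\longrightarrow0 .\qquad\blacksquare$$

The same Claim controls the search tree. The next statement contains Theorem 2.2 of [2].

**THEOREM 2.2.** *Suppose that $k=O(\log n)$ and that every node of $X$ has $O(\log n)$ neighbors outside $X$. Then $E[|\mathcal T|]\le n\,2^{O((\log\log n)^2)}$. Hence, for each fixed $\varepsilon>0$, we have $|\mathcal T|\le n^{1+\varepsilon}$ with high probability.*

*Proof.* Let $D=O(\log n)$ be $k$ plus the largest number of neighbors that a node of $X$ has outside $X$. Form a graph $K$ from $G$ by making $X$ a clique and deleting the nodes outside $X$ whose degree in $G$ exceeds $D$. Then $K$ does not depend on the coins, and its maximum degree is at most $D$. By (i) and (ii), every partial match is a path in $K$. The number $N_\ell$ of partial matches with $\ell$ nodes is thus at most $nD^{\ell-1}$.

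Let $\ell_0=\lceil4+8\log D\rceil$, and suppose $\ell_0\le\ell\le k$. Condition on the coins for all pairs not contained in $\{x_1,\ldots,x_\ell\}$. What remains is the construction of Section 2.1 with $\ell$ in place of $k$, and hence with $2^{-(\ell-4)/4}\le D^{-2}$ in place of $q$. By the Claim, a given path $(v_1,\ldots,v_\ell)$ of $K$ satisfies (ii) with probability at most
$$\prod_{i:\,v_i\ne x_i}D^{-2}.$$
This bound does not depend on the conditioning, so it also holds unconditionally.

Sum the bound over all walks $(v_1,\ldots,v_\ell)$ in $K$, beginning with the last node. For $i\ge2$, once $v_{i-1}$ is given there are at most $D$ choices of $v_i$, at most one of which is $x_i$. So the sum over $v_i$ contributes a factor of at most $1+1/D$. The sum over $v_1$ contributes at most $n$. As $\ell\le D$, we get
$$E[N_\ell]\le n(1+1/D)^{\ell-1}\le3n .$$
Using the bound $nD^{\ell-1}$ for $\ell<\ell_0$, we conclude that
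$$E[|\mathcal T|]\le1+n\ell_0D^{\ell_0}+3nk\le n\,2^{O((\log\log n)^2)} .$$
Markov's inequality gives the second assertion. ∎

**Some specific numbers.** Theorem 2.1 can be evaluated for a network of any given size. Take $n=4.4\cdot10^6$, the size of the LiveJournal graph studied in [2], and $k=84$. Then $q=2^{-20}$ and $k^2q+knq^2<0.0071$, so the identity is the only embedding with probability above $0.99$. This guarantee holds for every host and uses only the internal edges of $H$. The experiments in [2] succeed with far fewer nodes on one particular network by using degrees as well.

## 3. THE NUMBER OF NODES NEEDED

Dividing costs equally is slightly wasteful, since part of the total goes to nodes that do not need it. Keeping track of the surplus determines the number of nodes required by this construction, in the worst case, to within an additive constant.

**THEOREM 3.1.** *Fix $\varepsilon>0$, and construct $G$ as in Section 2.1.*

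*(a) If $k\ge2\log n+3+\varepsilon$, then with high probability the identity is the only embedding.*

*(b) If $k\le2\log n+1-\varepsilon$ and $n$ is sufficiently large, then there is a choice of $G'$ that contains an induced copy of $H$ for every outcome of the coins.*

*Proof.* For (a), fix an injection $f$. Let $A$ be the set of nodes that it sends outside $X$, let $b$ be the number of nodes that it moves within $X$, and let $m=\min(|A|,k-|A|)$. We redistribute the costs in (1). Each pair $e\in R$ with $f(e)\ne e$ pays $1/2$ to each of its ends in $A$, and $1/4$ to each of its ends that is moved within $X$. As before, a node of $A$ receives at least $(k-3)/2$, and a node moved within $X$ receives at least $(k-4)/4$.

No pair pays more than its cost. A paying pair that misses $A$ pays at most $1/2$ and costs at least $1/2$. A pair inside $A$ pays 1 and costs 1. A pair with exactly one end in $A$ pays at most $3/4$ and costs 1, leaving a surplus of at least $1/4$.

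Each of the $m$ nodes in the smaller of $A$ and $X-A$ lies in at least $k/2-2$ pairs of $R$ of this last kind. The total surplus is therefore at least $m(k-4)/8$, and (1) gives
$$\Pr[f\text{ is an embedding}]\le2^{-|A|(k-3)/2}\;q^{\,b}\;q^{\,m/2}.$$

Put $\rho=n2^{-(k-3)/2}\le2^{-\varepsilon/2}$ and $B=(1+kq)^k$. The sum of this bound over all $f$ with a given set $A$ is at most $\rho^{|A|}Bq^{m/2}$. The set $A=\emptyset$ contributes at most $B-1$ once the identity is removed, and $A=X$ contributes at most $B\rho^k$. Every other set has $m\ge1$, and at most $2\binom km$ sets have a given value of $m$. So a non-identity embedding exists with probability at most
$$(B-1)+B\rho^k+2B\left((1+\sqrt q)^k-1\right).$$
Since $q$ is exponentially small in $k$, we have $B\to1$, and all three terms tend to 0.

Part (b) follows directly from Alon's theorem [1] that the smallest graph containing every $t$-node graph as an induced subgraph has $(1+o(1))2^{(t-1)/2}$ nodes. Take $t=\lfloor2\log n+1-\varepsilon\rfloor\ge k$. For large $n$, this graph has at most $(1+o(1))2^{-\varepsilon/2}n\le n-k$ nodes, and it contains every $k$-node graph as an induced subgraph. Add isolated nodes to obtain $G'$. ∎

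## 4. DISCUSSION

The proof of Theorem 2.1 depends on distinguishing two ways in which a node can move. If every moved node were given weight $q$, the same calculation would require $k\ge(4+\delta)\log n$. Cycles of pairs can indeed halve the number of independent constraints, but a pair on a cycle has both ends mapped into $X$, where there are only $k$ possible images. The nodes with up to $n$ possible images never suffer this loss, which is why the constant 2 from the disjoint case holds for overlapping copies too.

Theorem 3.1 places the worst-case threshold essentially between $2\log n+1$ and $2\log n+3$. The gap reflects the forced path. Since $k-1$ pairs of $H$ are not random, the first-moment bound for disjoint copies is $n^k2^{-\binom{k-1}{2}}$, and this crosses 1 at $k=2\log n+3+o(1)$. We have not determined whether some host makes the additive constant 3 necessary.
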